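# Switched max-plus linear-dual inequalities: facets and trade-offs of the set of cycle times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched max-plus linear-dual inequalities (SLDIs) model processes with time-window constraints and several modes of operation. Under a fixed schedule with $q$ periodic regimes, the cycle times of intermittently periodic trajectories form a polyhedron in $\mathbb R^q$. We study how complex this polyhedron can be for SLDIs with $n$ events, where $n,q\ge2$ and the modes are unrestricted. The largest number of facets lies between $\frac12(2n-1)^q$ and $(2n-1)^q$, and we find it exactly when $n\le3$ or $q=2$. The bound $3^q-1$, stated by Zorzenon, Komenda and Raisch for the underlying circuit weight problem, is therefore exact for two events and false for three or more. Their reduction of that problem to $qn$ nodes is nearly optimal: preserving the set of cycle times can require $q(n-1)-1$ nodes. We also study the polygon of attainable cycle times of just two regimes, and show that: i. with two events, it has at most eight edges; ii. with three or more events, its worst-case number of edges is $n^{\Theta(q)}$, and $\Theta(n^q)$ for fixed $q$.

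## 1 Introduction

Many plants subject to time-window constraints run periodically only for limited stretches of time. A batch production line, for instance, repeats one sequence of operations, goes through a changeover, and then repeats another. Each periodic regime has its own cycle time. When waiting times are bounded from above, these cycle times cannot be chosen independently, and speeding up one batch may force a much later batch to slow down.

Zorzenon, Komenda and Raisch [1] analyze this situation by means of switched max-plus linear-dual inequalities (SLDIs). For a periodic schedule, the admissible cycle times form an interval, which they compute in strongly polynomial time using the algorithm of [2]. For a schedule with $q$ periodic regimes, they show that the admissible vectors of cycle times form the solution set $\Lambda$ of a multivariable non-positive circuit weight problem (MPIC-NCP). If the system has $n$ events, the graph of this problem can be reduced to $qn$ nodes [1, Theorem 8]. They also state, without proof, that the solution set of an MPIC-NCP has at most $3^q-1$ facets [1, Section 2.3.2].

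A single point of $\Lambda$ can be found by linear programming. One may hope for more, since the graphs generated by schedules are special: each cycle time occurs in one short part of the graph, and only $n$ numbers pass from one part to the next. This raises three questions.

1. How many inequalities are needed to describe $\Lambda$?
2. Can the graph with $qn$ nodes be made much smaller?
3. Is there a short description at least of the trade-off between two chosen cycle times?

Similar questions have been studied for other polyhedra. Linear programs with exponentially large planar projections go back to Murty [3] and Goldfarb, and two variables per inequality already suffice (see Gärtner et al. [4]). Ben-Tal and Nemirovski [5] obtain a regular $2^k$-gon from $O(k)$ inequalities by repeated reflection, a technique developed further by Kaibel and Pashkovich [6]. Such constructions use coefficients that SLDIs do not have, and they do not tell how many events are needed or how the complexity depends on this number. Bounds for parametric shortest paths in general graphs are given in [7, 8, 9]. To our knowledge, none of these results answers the questions above.

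After the preliminaries of Section 2, we answer the first two questions in Section 3. We determine the largest number of facets within a factor of two for all $n,q\ge2$: it is of order $(2n-1)^q$. This corrects the bound stated in [1], while confirming the conclusion drawn there that the number can be exponential in $q$. The same examples show that, in the worst case, at most $q+1$ of the $qn$ nodes can be saved without changing $\Lambda$.

Section 4 answers the third question. With two events, every trade-off set has at most eight edges, however long the schedule is. With three events it can have exponentially many. For fixed $q$, a single trade-off set can have as many edges, up to a constant factor, as the largest number of facets of $\Lambda$. Section 5 lists open problems, and the two theorems are proven in the appendices.

### Notation

We write $[\![a,b]\!]=\{a,a+1,\dots,b\}$ and $t^+=\max(t,0)$. Adding a scalar to a vector means adding it to every entry. An integer vector is *primitive* if the greatest common divisor of its entries is $1$, and $\pi(r,q)$ is the number of primitive vectors in $[\![-r,r]\!]^q$. An *edge* of a polyhedron is a one-dimensional face, bounded or not.

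## 2 Preliminaries

### 2.1 SLDIs and intermittently periodic schedules

SLDIs with $n$ events, numbered $0,\dots,n-1$, associate four $n\times n$ matrices with each *mode* $\sigma$ of a finite alphabet. The entries of $A^0_\sigma,A^1_\sigma$ are in $\mathbb R\cup\{-\infty\}$, and those of $B^0_\sigma,B^1_\sigma$ are in $\mathbb R\cup\{+\infty\}$. A trajectory $x(1),x(2),\dots\in\mathbb R^n$ is *consistent* under a sequence of modes $w=w_1w_2\cdots$ if

$$
A^0_{w_k}\otimes x(k)\le x(k)\le B^0_{w_k}\boxtimes x(k),\qquad
A^1_{w_k}\otimes x(k)\le x(k+1)\le B^1_{w_k}\boxtimes x(k) \tag{1}
$$

whenever the indices are in range. Here $(A\otimes x)_i=\max_j(A_{ij}+x_j)$ and $(B\boxtimes x)_i=\min_j(B_{ij}+x_j)$. A mode is thus an arbitrary finite set of *difference inequalities*. Each of them bounds the difference of two entries of $x(k)$, or of an entry of $x(k)$ and an entry of $x(k+1)$. We will specify modes by listing these inequalities.

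An *intermittently periodic schedule* is a sequence of modes with a given factorization

$$w=u_0v_1^{m_1}u_1\cdots v_q^{m_q}u_q .$$

The periodic subschedules $v_h$ are nonempty, the transient subschedules $u_h$ may be empty, and all $m_h\ge2$. The value $m_q=\infty$ is allowed if $u_q$ is empty. We call $v_h^{m_h}$ the $h$th *regime*. A trajectory is *intermittently periodic* with cycle times $\lambda\in\mathbb R^q_{\ge0}$ if $x(k+|v_h|)=x(k)+\lambda_h$ whenever both indices lie in the $h$th regime. The set of cycle times of consistent intermittently periodic trajectories is denoted by $\Lambda$.

Let $\bar w=u_0v_1u_1\cdots v_qu_q$, and let $s_h$ and $e_h$ be the first and last positions of $v_h$ in $\bar w$.

**Proposition 1** ([1, Proposition 7 and Appendix C]). *A vector $\lambda\ge0$ belongs to $\Lambda$ if and only if there is a trajectory $\xi$, consistent under $\bar w$, such that for all $h\in[\![1,q]\!]$*

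$$A^1_{\sigma}\otimes\xi(e_h)\le\xi(s_h)+\lambda_h\le B^1_{\sigma}\boxtimes\xi(e_h),\qquad\text{where }\sigma=\bar w_{e_h}. \tag{2}$$

The trajectory $\xi$ is obtained by keeping the first period of each regime $h$ and subtracting $(m_h-1)\lambda_h$ from all later dates. We call the vectors $\xi(k)$ *layers*, and the inequalities (2) *closing constraints*. All constraints are invariant under adding the same constant to all layers.

In our constructions every position of $\bar w$ has a mode of its own. The requirement of [1] that dates do not decrease between executions of the same mode then follows from $\lambda\ge0$. As in [1, Proposition 7], we do not impose it separately.

**Remark 1.** Let $v_h$ have length two, and let its first mode occur nowhere else in $\bar w$. Adding $\tau$ to the matrices $A^1,B^1$ of this mode adds $\tau$ to $\lambda_h$ and to all layers after $s_h$ in every solution. We may therefore construct a bounded set of vectors $\lambda$ without regard to their signs, and then translate it into the open positive orthant.

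### 2.2 The MPIC-NCP

An MPIC-NCP is given by a directed graph, possibly with parallel arcs, whose arc weights have the form $c$, $c+\lambda_h$ or $c-\lambda_h$ with $c\in\mathbb R$. Its solutions are the vectors $\lambda$ for which no circuit has positive weight. It suffices to consider elementary circuits, each of which gives an inequality $a^\top\lambda\le b$ with $a\in\mathbb Z^q$.

A finite system of inequalities $X_i\ge X_j+c$ is solvable if and only if the graph with an arc of weight $c$ from $j$ to $i$ for each inequality has no circuit of positive weight [1, Proposition 1]. Hence $\Lambda$ is the set of non-negative solutions of an MPIC-NCP whose nodes are the entries of the layers. Arcs containing $+\lambda_h$ lead from layer $s_h$ to layer $e_h$, and arcs containing $-\lambda_h$ lead from layer $e_h$ to layer $s_h$. All other arcs stay within a layer or join consecutive layers.

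## 3 Facets of the set of cycle times

Let $F(n,q)$ be the largest number of facets of $\Lambda$, over all SLDIs with $n$ events and all schedules with $q$ regimes. Throughout the paper, $n,q\ge2$ and $r=n-1$.

### 3.1 The possible normal vectors

Counting the parametric arcs of a path is a standard device (see, e.g., [7]). In our graphs, a circuit that couples different regimes must spend one node of each on entering and leaving it.

**Lemma 2.** *The set $\Lambda$ is defined by finitely many inequalities $a^\top\lambda\le b$ with $a\in[\![-r,r]\!]^q$.*

*Proof.* The inequalities $\lambda\ge0$ have this form. Take an elementary circuit with inequality $a^\top\lambda\le b$, and let $a_h\ne0$. If the circuit stays in layers $s_h,\dots,e_h$, then $a_h$ is the only nonzero entry of $a$, and we divide the inequality by $|a_h|$.

Suppose that the circuit visits a layer before $s_h$. Then it has an arc from layer $s_h$ to layer $s_h-1$, and an arc in the opposite direction. At most $n$ of its arcs start in layer $s_h$, so at most $n-1$ contain $+\lambda_h$. At most $n$ of its arcs end in layer $s_h$, so at most $n-1$ contain $-\lambda_h$. Thus $|a_h|\le r$. If the circuit visits a layer after $e_h$, the same argument applies to layer $e_h$. ∎

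### 3.2 The number of facets

To show that Lemma 2 is tight, we use the fact that the last mode of $v_h$ acts twice. It closes the period, and it also leads out of the regime.

**Example 1.** Let $n=2$. Consider a periodic subschedule of length two with layers $y,z$ and cycle time $\lambda$, followed by a layer $y'$. The first mode imposes $z_1\ge y_1$ and $y_0\ge z_0$. The second imposes, for a large constant $M$,

$$z_1-M\le y_1'\le z_1+1,\qquad z_0-1\le y_0'\le z_0+M .$$

The closing constraints are these last inequalities with $y+\lambda$ in place of $y'$. They give $z_1\ge y_1+\lambda-1$ and $z_0\le y_0+\lambda+1$, whence

$$y'_1-y'_0+2M\ \ge\ y_1-y_0+(|\lambda|-1)^+ .$$

By Remark 1, $\lambda$ can be read as the deviation from a nominal cycle time. A large deviation in either direction thus increases the least possible delay between the two events. Over $q$ regimes these penalties add up, and a final time window gives a constraint $\sum_h(|\lambda_h|-1)^+\le1$. This defines a polytope with $3^q-1$ facets.

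With $n$ events, the penalty can have every integer slope from $-r$ to $r$. This leads to the following theorem, proven in Appendix A.

**Theorem 3.** *For all $n,q\ge2$, with $r=n-1$,*

$$\max\left\{(2r+1)^q-(2r-1)^q,\ \ \pi(r,2)\,(2r+1)^{q-2}\right\}\ \le\ F(n,q)\ \le\ \pi(r,q). \tag{3}$$

*The lower bounds hold already for rational matrices, periodic subschedules of length two, and transient subschedules of length at most one. Consequently:*

1. $\frac12(2n-1)^q<F(n,q)<(2n-1)^q$;
2. *$F(n,q)=\pi(r,q)$ if $n\le3$ or $q=2$, and in particular $F(2,q)=3^q-1$ and $F(3,q)=5^q-3^q$;*
3. *for fixed $n$, $F(n,q)/(2n-1)^q\to1$ as $q\to\infty$.*

For instance, three events and two regimes can give a polygon with $16$ edges, whereas the bound $3^q-1$ would allow only $8$.

### 3.3 The size of the reduced graph

**Corollary 4.** *For all $n,q\ge2$, there are SLDIs with $n$ events and a schedule with $q$ regimes such that every MPIC-NCP in $\lambda_1,\dots,\lambda_q$ whose set of non-negative solutions is $\Lambda$ has at least $q(n-1)-1$ nodes.*

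*Proof.* Take for $\Lambda$ the translate of the polytope $P_1$ constructed in Appendix A. It is full-dimensional, lies in the open positive orthant, and has a facet with the primitive normal $(r,\dots,r,r-1)$. In any MPIC-NCP describing $\Lambda$, this facet is defined by an elementary circuit. The vector $a$ of that circuit is a positive integer multiple of the normal. Each arc contributes at most one term $\pm\lambda_h$, so the circuit has at least $qr-1$ arcs, and as many nodes. ∎

The $qn$ nodes of [1, Theorem 8] are therefore optimal up to $q+1$ nodes, even among graphs that bear no resemblance to the schedule.

## 4 Trade-offs between two cycle times

Often only two regimes are of interest, and the other cycle times may take any feasible values. For $g<h$, the *trade-off set* is

$$\Lambda_{gh}=\{(\lambda_g,\lambda_h)\mid\lambda\in\Lambda\}.$$

Let $T(n,q)$ be the largest number of edges of a trade-off set, over all SLDIs with $n$ events and all schedules with $q$ regimes.

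Many facets do not imply a complicated trade-off. The polytope of Example 1 has $3^q-1$ facets, yet each of its trade-off sets has eight edges. A different mechanism is needed, in which a cycle time measures the delay between two events and adds it to another delay.

**Example 2.** Consider a periodic subschedule of length two with layers $y,z$, followed by a layer $y'$, whose second mode imposes $y'=z$. We call such a regime *rigid*. Its closing constraints read $z=y+\lambda$, so $y'$ has the same differences between entries as $y$. An equation $z_i=y_j$ in the first mode now means $y_j=y_i+\lambda$. For instance, the equations $z_0=y_1$ and $z_1=y_2$ give $y_2-y_0=2(y_1-y_0)$, which difference inequalities alone cannot express.

The next theorem, proven in Appendix B, shows that three events are necessary and sufficient for such effects to accumulate.

**Theorem 5.** *For all $q\ge2$:*

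1. $T(2,q)=8$;
2. $T(3,q)\ge2^{\lfloor(q-2)/3\rfloor}$;
3. *$T(n,q)\ge\frac19(n-2)^q$ for all $n\ge4$;*
4. *$T(n,q)\le\min\{(2n+1)^{2q},\ q!\,(2n-2)^q+1\}$ for all $n\ge2$.*

*Hence $T(n,q)=n^{\Theta(q)}$ uniformly for $n\ge3$, and $T(n,q)=\Theta(n^q)$ for every fixed $q$.*

Thus, already with three events, the least value of one cycle time as a function of another can have exponentially many breakpoints. Each value of this function can still be computed by linear programming.

## 5 Final remarks

For periodic schedules, [1] gives a complete description of the cycle times, namely an interval. Theorems 3 and 5 show that no list of inequalities in the cycle times alone, of length polynomial in $n$ and $q$, can do the same for intermittently periodic schedules. From three events on, this remains true if only two cycle times are retained. The implicit description by a graph with $qn$ nodes is, by Corollary 4, close to the smallest of its kind.

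Some questions remain open. We do not know whether $F(n,q)=\pi(n-1,q)$ when $n\ge4$ and $q\ge3$, nor the exact exponential growth rate of $T(n,q)$ for fixed $n\ge3$. Moreover, the constructions for Theorem 5 use time windows whose bounds grow exponentially with $q$. It would be interesting to know whether three events suffice when the set of modes is fixed.

## Appendix A Proof of Theorem 3

By Lemma 2, a nonempty $\Lambda$ is described by at most one inequality for each primitive vector of $[\![-r,r]\!]^q$. This proves the upper bound in (3). For the lower bounds we first generalize Example 1, then build two polytopes from it, and finally count their facets.

### A.1 Chain regimes

Fix thresholds $\alpha_1,\dots,\alpha_r>0$ and a constant $M$. A *chain regime* has two layers $y,z$ and cycle time $\lambda$, and is followed by one transient layer $y'$. Its first mode imposes

$$z_i\ge y_i\quad(1\le i\le r),\qquad y_{i+1}\ge z_i\quad(1\le i<r),\qquad y_0\ge z_0 .$$

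Its second mode imposes

$$z_i\ge y'_i-\alpha_i\quad(1\le i\le r),\qquad y'_{i+1}\ge z_i-\alpha_i\quad(1\le i<r),\qquad y'_0\ge z_0-\alpha_r,$$

$$y'_1\ge z_r-M,\qquad z_0\ge y'_0-M .$$

The first mode and the closing constraints together are equivalent to

$$z_i\ge y_i+(\lambda-\alpha_i)^+,\qquad y_{i+1}\ge z_i+(-\lambda-\alpha_i)^+,\qquad y_0\ge z_0+(-\lambda-\alpha_r)^+, \tag{4}$$

with the same ranges of $i$, and

$$M\ge z_r-y_1-\lambda,\qquad M\ge y_0-z_0+\lambda . \tag{5}$$

We rename the entries of $y'$ by defining the *outputs*

$$o_0=y'_0-M,\qquad o_i=y'_{i+1}+\alpha_i\quad(1\le i<r),\qquad o_r=y'_1+M .$$

Difference inequalities in the outputs are difference inequalities in $y'$. In these terms, the second mode consists of

$$o_0\le z_0,\qquad o_i\ge z_i\quad(1\le i\le r), \tag{6}$$

$$z_{i+1}\ge o_i-\alpha_i-\alpha_{i+1}\quad(1\le i<r),\qquad z_1\ge o_r-M-\alpha_1,\qquad o_0+M\ge z_0-\alpha_r . \tag{7}$$

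For $1\le j\le i\le r$, let

$$g_{ji}(\lambda)=\sum_{k=j}^{i}(\lambda-\alpha_k)^++\sum_{k=j}^{i-1}(-\lambda-\alpha_k)^++(-\lambda-\alpha_r)^+ .$$

**Lemma 6.** *Let $\lambda\in\mathbb R$.*

1. *Every solution of (4)–(7) satisfies $o_i-o_0\ge y_j-y_0+g_{ji}(\lambda)$ for $1\le j\le i\le r$.*
2. *Let $t,b_1\in\mathbb R$ and $b_2,\dots,b_r\in\mathbb R\cup\{-\infty\}$. There are $y,z,o$, not depending on $M$, such that*
$$y_0=t,\qquad y_i-y_0\ge b_i,\qquad o_i-o_0=\max_{1\le j\le i}\big(b_j+g_{ji}(\lambda)\big)\qquad(1\le i\le r),$$
*and which solve (4)–(7) whenever $M\ge|\lambda|+o_r-o_0-b_1$.*

*Proof.* The first statement follows by adding inequalities from (4) and (6).

For the second, put $y_0=t$, $y_1=t+b_1$, $z_0=t-(-\lambda-\alpha_r)^+$, and recursively

$$z_i=y_i+(\lambda-\alpha_i)^+,\qquad y_{i+1}=\max\{t+b_{i+1},\ z_i+(-\lambda-\alpha_i)^+\}.$$

Let $o=z$. Then (4), (6) and the stated formulas hold. We have $y_1\le z_1\le\dots\le z_r$, $z_0\le y_0$, and

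$$(z_r-y_1)+(y_0-z_0)=o_r-o_0-b_1 .$$

The bound on $M$ therefore implies (5) and (7). ∎

We use two choices of thresholds. If $\alpha_k=k-\frac12$ for all $k$, then $g_{1r}$ equals

$$f(\lambda)=\sum_{k=1}^r\left(|\lambda|-k+\tfrac12\right)^+ .$$

For $a\in[\![-r,r]\!]$, we have $f(a)=a^2/2$, and $f$ is affine with slope $a$ near $a$. The slopes $\pm r$ persist for all $|\lambda|\ge r$. If instead all thresholds equal $N$, then $g_{ji}(\lambda)=(i-j+1)(|\lambda|-N)^+$.

### A.2 Two polytopes

Let $D_r$ be the set of coprime pairs in $[\![1,r]\!]^2$. Then $\pi(r,2)=4|D_r|+4$, and

$$|D_r|\ \ge\ r^2\Big(1-\sum_{p\text{ prime}}p^{-2}\Big)\ >\ 0.547\,r^2 . \tag{8}$$

Following an idea that goes back to Jarník [10], we use a polygon with one edge for each coprime pair. Define

$$\psi(i,j)=\frac{i^2+ij+j^2}{i+j},\qquad\gamma(t,t')=(t+t'-tt',\ 1-tt').$$

Direct expansion gives, for $i,j\ge0$ with $i+j>0$,

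$$i\,\gamma_1(t,t')+j\,\gamma_2(t,t')-\psi(i,j)=-(i+j)\Big(t-\frac i{i+j}\Big)\Big(t'-\frac i{i+j}\Big). \tag{9}$$

For a positive integer $N$, let

$$G_N(\lambda_1,\lambda_2)=\max_{(i,j)\in D_r}\Big(i\,(|\lambda_1|-N)^++j\,(|\lambda_2|-N)^+-N\psi(i,j)\Big),$$

$$P_1=\Big\{\lambda\in\mathbb R^q\ \Big|\ \sum_{h=1}^qf(\lambda_h)\le N\Big\},\qquad P_2=\Big\{\lambda\in\mathbb R^q\ \Big|\ G_N(\lambda_1,\lambda_2)+\sum_{h=3}^qf(\lambda_h)\le0\Big\}.$$

Both sets are bounded polyhedra with the origin in their interior.

**Lemma 7.** *Each of $P_1$ and $P_2$ has a translate in the open positive orthant that equals $\Lambda$ for some SLDIs with $n$ events and a schedule as described in Theorem 3.*

*Proof.* Concatenate $q$ chain regimes, and mark the variables of regime $h$ with a superscript $h$. Add the inequality $y^1_1\ge y^1_0$ to the very first mode.

For $P_1$, use the thresholds $k-\frac12$ in all regimes. The transient mode after regime $h<q$ imposes $y_0^{h+1}=o^h_0$ and $y_1^{h+1}\ge o^h_r$. The last transient mode imposes $o^q_r-o^q_0\le N$.

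For $P_2$, make three changes. Use thresholds $N$ in the first two regimes. Replace $y_1^2\ge o_r^1$ by

$$y^2_{r+1-j}\ge o^1_i-N\psi(i,j)\qquad\text{for all }(i,j)\in D_r .$$

Finally, replace the last constraint by $o_r^q-o_0^q\le0$.

In both cases, the first part of Lemma 6 shows that $o_r^q-o_0^q$ is at least the left-hand side of the inequality defining the polytope. So every feasible $\lambda\in\mathbb R^q$ lies in the polytope, whatever $M$ is.

Conversely, take $\lambda$ in the polytope. Apply the second part of Lemma 6 to the regimes in order, with $b_i$ equal to the largest lower bound imposed above on $y_i-y_0$, or $-\infty$ if there is none. Here $b_1$ is always finite; for the second regime of $P_2$ this holds because $(1,r)\in D_r$. The resulting $o_r^q-o_0^q$ equals the left-hand side, so the last constraint holds. The required lower bounds on $M$ are continuous functions of $\lambda$ on a compact set. One integer $M$ therefore works for all $\lambda$ in the polytope. Remark 1 concludes the proof. ∎

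### A.3 Counting the facets

If the function defining $P_1$ or $P_2$ is affine, with nonzero gradient, near a point where the defining inequality is tight, then that gradient is the outer normal of a facet.

*Facets of $P_1$.* Take $N=qr^2$, and let $a\in[\![-r,r]\!]^q$ have an entry with $|a_h|=r$. Start at $\lambda=a$, where $\sum_k f(\lambda_k)<N$, and increase $|\lambda_h|$ until the sum equals $N$. Near the resulting point, the sum is affine with gradient $a$. There are $(2r+1)^q-(2r-1)^q$ such vectors $a$, and none is a positive multiple of another. This proves the first lower bound.

*Facets of $P_2$.* We first exhibit $\pi(r,2)$ zeros of $G_1$ near which $G_1$ is affine.

Let $(i,j)\in D_r$ and $t=i/(i+j)$. Both entries of $\gamma(t,t)$ are positive. By (9), at the four points

$$\big(\pm(1+\gamma_1(t,t)),\ \pm(1+\gamma_2(t,t))\big)$$

the term of $(i,j)$ in $G_1$ is zero and all other terms are negative. The gradients at these points are $(\pm i,\pm j)$.

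Next, $\psi(i,j)/i=1+(j/i)^2/(1+j/i)$ has its unique minimum over $D_r$ at $(r,1)$. Thus $G_1$ vanishes at $(\pm(1+\psi(r,1)/r),0)$ and is affine nearby, with gradients $(\pm r,0)$. By symmetry we also obtain $(0,\pm r)$. None of these $4|D_r|+4$ gradients is a positive multiple of another.

Since $G_N(\lambda_1,\lambda_2)=NG_1(\lambda_1/N,\lambda_2/N)$, the function $G_N$ has each of these gradients on an open disc, centered at a zero, whose radius is proportional to $N$. For large $N$, it takes every value in $[-qr^2/2,0]$ on each disc.

Choose a disc and any $a_3,\dots,a_q\in[\![-r,r]\!]$. Put $\lambda_h=a_h$ for $h\ge3$, and choose $(\lambda_1,\lambda_2)$ in the disc with $G_N=-\sum_{h\ge3}a_h^2/2$. This gives a facet with normal $(\nabla G_N,a_3,\dots,a_q)$. These $\pi(r,2)(2r+1)^{q-2}$ normals have distinct directions, which completes the proof of (3).

*The three consequences.* For item 1 it suffices that $\pi(r,2)>\frac12(2r+1)^2$. For $r\ge9$ this follows from (8). For $r=1,\dots,8$ it follows from the values $\pi(r,2)=8,16,32,48,80,96,144,176$.

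For item 2, the second lower bound in (3) equals the upper bound if $q=2$. The first does so if $r\le2$, because $\pi(1,q)=3^q-1$ and $\pi(2,q)=5^q-3^q$. Item 3 follows from the first lower bound. ∎

## Appendix B Proof of Theorem 5

Adding unconstrained events or regimes shows that $T$ is non-decreasing in both arguments. Hence $T(n,q)\ge F(2,2)=8$.

For the upper bounds we use the following fact. Let $\Pi$ be a planar linear image of a polyhedron $Q$. Then every edge of $\Pi$ is parallel to the nonzero image of an edge of $Q\cap R$, for a sufficiently large box $R$. Indeed, a segment of the edge lifts to $Q\cap R$, so it lies in an edge of the image of this polytope. That edge is the image of a face, and some edge of the face is not mapped to a point.

### B.1 Two events

Call a planar set an *octagon* if it is defined by linear inequalities whose coefficients are in $\{-1,0,1\}$, with arbitrary right-hand sides (see [11]). Equivalently, it is a polyhedron whose edges are parallel to the axes or the diagonals. An octagon has at most eight edges. By Fourier–Motzkin elimination, the composition of two octagons, viewed as binary relations on $\mathbb R$, is an octagon. For a layer $x\in\mathbb R^2$, write $d(x)=x_1-x_0$.

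**Lemma 8.** *Let $Q$ be a set of triples $(y,z,\lambda)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ defined by difference inequalities in $y_0,y_1,z_0,z_1$, bounds on expressions $z_i-y_j-\lambda$, and bounds on $\lambda$. The projection of $Q$ onto any two of $d(y),d(z),\lambda$ is an octagon.*

*Proof.* We may fix $y_0=0$. A box is then given by constraints of the allowed kinds, so we may assume that $Q$ is bounded. Let $(\dot y,\dot z,\dot\lambda)$ be the direction of an edge of $Q$. Up to scaling, it is the only nonzero solution with $\dot y_0=0$ of the homogeneous equations given by the constraints that are tight on the edge. It suffices to show that, after scaling, $d(\dot y),d(\dot z),\dot\lambda\in\{-1,0,1\}$.

Form an undirected graph on $y_0,y_1,z_0,z_1$ by joining the variables that occur together in a tight constraint. The indicator vector of any component not containing $y_0$ is a solution with $\dot\lambda=0$.

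If $\dot\lambda=0$, then $(\dot y,\dot z)$ is constant on components. By uniqueness it is a multiple of one such indicator vector, and the claim follows.

Otherwise, scale so that $\dot\lambda=1$. By uniqueness the graph is connected. Take a shortest path from $y_0$ to $y_1$. If it has no inner vertex, then $d(\dot y)=0$. If it has inner vertices, they belong to layer $z$, and $\dot z$ has a common value $\zeta$ on them. Then $\dot y_0,\dot y_1\in\{\zeta,\zeta-1\}$, so $d(\dot y)\in\{-1,0,1\}$. The argument for $d(\dot z)$ is symmetric. ∎

Now let $n=2$, and cut the system of Proposition 1 into pieces at the layers $s_1,e_1,\dots,s_q,e_q$. Eliminating variables from difference inequalities leaves difference inequalities. So each piece between two consecutive cuts, after elimination of its inner layers, has the form of Lemma 8. If $s_h=e_h$, we duplicate the layer and add $z=y$.

Each piece is invariant under a common shift of its layers. Solutions of consecutive pieces can therefore be joined whenever they agree on the value of $d$ at their common layer.

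Fix $g<h$. Everything before layer $s_g$ only restricts $d(\xi(s_g))$ to a closed interval, and everything after layer $e_h$ does the same to $d(\xi(e_h))$. These restrictions are difference inequalities, which we add to the pieces of regimes $g$ and $h$. Then $\Lambda_{gh}$ is the composition of the projections of the successive pieces onto

$$\big(\lambda_g,\,d(\xi(e_g))\big),\quad\big(d(\xi(e_g)),\,d(\xi(s_{g+1}))\big),\quad\dots,\quad\big(d(\xi(s_h)),\,\lambda_h\big).$$

All of these are octagons, and so is $\Lambda_{gh}$. This proves item 1.

### B.2 Three events

We build the schedule from left to right, inserting transient modes as needed. Let $\varphi:[0,c]\to\mathbb R$ be convex and piecewise linear. We say that a layer $x$ has *profile* $\varphi$ if the constraints involving only $x$, earlier layers and their non-negative cycle times allow exactly those triples $(x_0,x_1,x_2)$ for which

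$$0\le x_1-x_0\le c,\qquad x_2-x_0\ge\varphi(x_1-x_0).$$

For $n=3$ we use three operations on profiles. The first is an oblique, one-sided version of the reflections of [5, 6].

*Folding.* Let $x$ have a non-increasing profile $\varphi$. A transient mode imposes, on $x$ and the next layer $x'$,

$$x_0\ge\max(x'_0,\ x'_1-c),\qquad x_1\le\min(x'_1,\ x'_0+c),\qquad x_2\le x'_2 .$$

Put $\theta=x_1'-x_0'$. The inequalities give $x_1-x_0\le\min(\theta,2c-\theta)\le c$ and $x_2-x_0\le x_2'-x_0'-(\theta-c)^+$. The bounds $\min(\theta,2c-\theta)$ and $x_2'-x_0'-(\theta-c)^+$ are attained simultaneously. As $\varphi$ is non-increasing, $x'$ has the profile

$$\theta\mapsto\begin{cases}\varphi(\theta)&\text{if }0\le\theta\le c,\\ \varphi(2c-\theta)+\theta-c&\text{if }c\le\theta\le2c.\end{cases}$$

Each slope $s$ of $\varphi$ yields the two slopes $s$ and $1-s$.

*Shearing.* Let $y$ have profile $\varphi$. Use it as the first layer of a regime with layers $y,z$, followed by $y'$. The first mode imposes $z_0=y_1$ and $z_2\ge y_2$. The second imposes $y'_0=z_0$, $y'_1=z_1$ and $y'_2\ge z_2$. The closing constraints are

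$$z_0=y_0+\lambda,\qquad z_1=y_1+\lambda,\qquad z_2\le y_2+\lambda .$$

Thus $\lambda=y_1-y_0\ge0$, and $z_2=y_2$ is feasible. We obtain exactly $y'_0=y_1$, $y'_1-y'_0=y_1-y_0$ and $y'_2\ge y_2$. So $y'$ has the profile $\theta\mapsto\varphi(\theta)-\theta$.

*Inverting.* Let $x$ have a strictly decreasing profile $\varphi$. Without using a regime, impose

$$x'_0=x_0,\qquad x'_1=x_2-\varphi(c),\qquad x'_2\ge x_1,\qquad x'_1-x'_0\le\varphi(0)-\varphi(c).$$

Then $x'$ has the non-negative profile $\theta\mapsto\varphi^{-1}(\theta+\varphi(c))$ on $[0,\varphi(0)-\varphi(c)]$. Its slopes are the reciprocals of those of $\varphi$.

Suppose that a profile has $E$ distinct slopes, all in $[-1,0]$. Folding gives $2E$ distinct slopes in $[-1,0]\cup[1,2]$. Three shearings move them into $[-4,-1]$, and inverting moves them into $[-1,-\frac14]$. One such round uses three regimes and doubles the number of slopes.

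Start with $\varphi=0$ on $[0,1]$, which is given by difference inequalities, and perform $k=\lfloor(q-2)/3\rfloor$ rounds. Then append two rigid regimes (Example 2), the first with cycle time $y_1-y_0$ and the second with cycle time $y_2-y_0$. The final profile is non-negative, so the trade-off set of these two regimes is its epigraph. This has at least $2^k$ edges, and we have used $3k+2\le q$ regimes. Item 2 follows.

### B.3 Four or more events

Let $\kappa=n-2\ge2$. We now use profiles $\varphi:[0,c]\to\mathbb R$ whose slopes lie in $[0,1]$. On the strip $0\le b-a\le c$, define

$$\Psi(a,b)=a+\varphi(b-a).$$

The profile says that $(x_0,x_1)$ lies in the strip and $x_2\ge\Psi(x_0,x_1)$. For two points of the strip,

$$\Psi(a',b')-\Psi(a,b)=(1-s)(a'-a)+s(b'-b)$$

with some $s\in[0,1]$. Hence $\Psi$ is non-decreasing for the entrywise order.

The next lemma multiplies breakpoints by composing with a zigzag function, a device also used to count linear regions of neural networks [12].

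**Lemma 9.** *Let a layer have a profile with slopes in $[0,1]$ and $E$ interior breakpoints. With one further regime, we can obtain a layer whose profile has slopes in $[0,1]$ and at least $\kappa E$ interior breakpoints.*

*Proof.* Call the given layer $x$. Let the next layer $y$ start a rigid regime with

$$y_k=y_0+k\lambda\quad(0\le k\le\kappa),\qquad y_1-y_0\le\kappa c .$$

The transient mode between $x$ and $y$ imposes $y_{\kappa+1}\ge x_2$ and

$$x_{k\bmod2}\ \ge\ y_k-c\lfloor k^2/2\rfloor\qquad(0\le k\le\kappa).$$

Normalize $y_0=0$ and put $\ell_k(\lambda)=k\lambda-c\lfloor k^2/2\rfloor$. Let $H_0$ and $H_1$ be the maxima of $\ell_k$ over the even and the odd $k\in[\![0,\kappa]\!]$, respectively. The last constraints read $x_0\ge H_0(\lambda)$ and $x_1\ge H_1(\lambda)$.

We have $\ell_{k+1}-\ell_{k-1}=2(\lambda-kc)$. So on $[jc,(j+1)c]$, for $0\le j<\kappa$, the two maxima are attained by $\ell_j$ and $\ell_{j+1}$. On this interval,

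$$H_1(\lambda)-H_0(\lambda)=\begin{cases}\lambda-jc&\text{if }j\text{ is even},\\(j+1)c-\lambda&\text{if }j\text{ is odd}.\end{cases}$$

In particular, $(H_0,H_1)$ lies in the strip. By the monotonicity of $\Psi$, a suitable $x$ exists exactly when

$$y_{\kappa+1}\ \ge\ H_0(\lambda)+\varphi\big(H_1(\lambda)-H_0(\lambda)\big).$$

On the $j$th interval, the right-hand side has $E$ interior breakpoints and slopes in $[j,j+1]$.

After the regime, copy the entries $0,\kappa,\kappa+1$ to the entries $0,1,2$ of a new layer. Its profile is the right-hand side above, as a function of $\theta=\kappa\lambda\in[0,\kappa^2c]$. This function is convex, since its epigraph is a projection of a polyhedron. Its slopes lie in $[0,1]$. ∎

Start with $\varphi(\theta)=(\theta-1)^+$ on $[0,2]$, which is given by difference inequalities. Applying Lemma 9 a total of $q-2$ times gives a layer $x$ whose profile has at least $\kappa^{q-2}$ interior breakpoints. From now on, $\varphi$, $c$ and $\Psi$ refer to this profile. The last two regimes, with cycle times $\lambda$ and $\mu$, will place a copy of it at each of many corners of a polygon.

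Let $\rho=\lfloor n/2\rfloor-1$. List the pairs in $D_\rho\cup\{(0,1),(1,0)\}$ as $(i_k,j_k)$, $0\le k\le|D_\rho|+1$, in increasing order of $t_k=i_k/(i_k+j_k)$. Append two rigid regimes. Up to a common shift of its entries, the first layer of the first regime contains

$$x_0,\quad x_1,\quad x_2+i\lambda\qquad(0\le i\le\rho),$$

and that of the second contains

$$x_0-j\mu,\quad x_1-j\mu\qquad(0\le j\le\rho).$$

This requires $\rho+3\le n$ and $2\rho+2\le n$ events, respectively. The transient mode between the two regimes copies $x_0$ and $x_1$. For a large integer $N$, it also imposes the difference inequalities

$$x_{k\bmod2}-j_k\mu\ \ge\ (x_2+i_k\lambda)-N\psi(i_k,j_k)\qquad\text{for all }k .$$

Normalize $x_2=0$ and put $L_k(\lambda,\mu)=i_k\lambda+j_k\mu-N\psi(i_k,j_k)$. Let $J_0$ and $J_1$ be the maxima of $L_k$ over even and odd $k$. The constraints read $x_0\ge J_0$ and $x_1\ge J_1$. By monotonicity, if $(\lambda,\mu)\ge0$ and $0\le J_1-J_0\le c$, then

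$$(\lambda,\mu)\in\Lambda_{q-1,q}\iff\Psi(J_0,J_1)\le0 . \tag{10}$$

For $0\le k\le|D_\rho|$, the point $N\gamma(t_k,t_{k+1})$ lies in the open positive quadrant. By (9), $L_k$ and $L_{k+1}$ vanish there, and all other $L_l$ are negative. Around these points there are therefore disjoint open discs in the quadrant, of radius proportional to $N$, on which $J_0$ and $J_1$ are $L_k$ and $L_{k+1}$ in some order.

On each disc, $(J_0,J_1)$ is an invertible affine map that sends the center to the origin, and its linear part does not depend on $N$. For large $N$, the image of each disc contains the bounded curve

$$\{\Psi=0\}=\{(-\varphi(\theta),\ \theta-\varphi(\theta))\mid0\le\theta\le c\}.$$

Every interior breakpoint of $\varphi$ gives a corner of $\{\Psi\le0\}$ in the interior of the strip. By (10), it gives a vertex of $\Lambda_{q-1,q}$ in every disc. This polygon thus has at least $(|D_\rho|+1)\kappa^{q-2}$ vertices, and at least as many edges. Finally, (8) and $\rho\ge(n-3)/2$ give

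$$|D_\rho|+1\ \ge\ \frac{(n-3)^2}8+1\ =\ \frac{(n-2)^2}9+\frac{(n-11)^2}{72}\ \ge\ \frac{\kappa^2}{9}.$$

This proves item 3.

### B.4 Upper bounds

*The first bound.* Intersect the polyhedron of all solutions $(\xi,\lambda)$ of Proposition 1 with a large box. The direction of an edge spans the kernel of a matrix of linearly independent constraint rows. By Cramer's rule, we can take its entries to be the maximal minors of this matrix, up to sign.

In the columns of $\xi$, each row has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. These columns therefore form a totally unimodular matrix. The column of $\lambda_h$ has entries in $\{-1,0,1\}$. The rows in which it is nonzero involve only $\lambda_h$ and the layers $s_h,e_h$, so by independence there are at most $2n+1$ of them.

Expanding along the $q-1$ remaining columns of $\lambda$, we see that each $\lambda$-entry of the direction is an integer of absolute value at most $(2n+1)^{q-1}$. Distinct edges of a polygon, oriented counterclockwise, have distinct directions. Hence

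$$T(n,q)\le\big(2(2n+1)^{q-1}+1\big)^2\le(2n+1)^{2q}.$$

*The second bound.* We use a standard volume argument. At each vertex of $\Lambda$, choose $q$ linearly independent normals of tight inequalities from Lemma 2. Together with the origin, they span a lattice simplex of volume at least $1/q!$. This simplex lies both in $[-r,r]^q$ and in the normal cone of the vertex. Normal cones of distinct vertices have disjoint interiors, so $\Lambda$ has at most $q!\,(2r)^q$ vertices.

Neither $\Lambda$ nor $\Lambda_{gh}$ contains a line. So every vertex of $\Lambda_{gh}$ is the image of a vertex of $\Lambda$, and $\Lambda_{gh}$ has at most one more edge than it has vertices. This proves item 4.

*The asymptotic statements.* For fixed $q$, items 3 and 4 give $T(n,q)=\Theta(n^q)$. Item 4 gives $T(n,q)\le n^{O(q)}$. For $n=3$, item 2 and $T\ge8$ give $T(3,q)\ge2^{\Omega(q)}$. For $n\ge4$, item 3 and $T\ge8$ give $T(n,q)^3\ge\frac{64}9(n-2)^q\ge n^{q/2}$. ∎
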